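# Minimax rates for cost-sensitive learning on manifolds from few random projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider cost-sensitive classification on an unknown $\gamma$-dimensional manifold, when the features are seen only through $h$ Gaussian random projections. Let $\alpha$ be the Hölder exponent and $\beta$ the margin exponent. Reeve and Brown showed that the projected nearest neighbour classifier is minimax optimal once $h$ is of order $\gamma\log\gamma$, plus terms involving the reach and the marginal. We prove that it is optimal if and only if $h\ge\gamma+\alpha(1+\beta)$, and we find its exact rate below this threshold. We then show that every classifier pays an additional $n^{-2(h-\gamma)/\gamma}$ for the projection. We match this lower bound up to logarithms for every $h$ when $\alpha(1+\beta)\le\sqrt{2\gamma}$ or $\alpha\beta\le1$. In the latter case $\gamma+1$ projections are necessary and sufficient.

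## 1. Introduction

Random projection is a cheap way to prepare high-dimensional data for a nearest neighbour search. Reeve and Brown (2017) proved that, for data on a manifold, it need not slow down learning. They extended the minimax rate of Audibert and Tsybakov (2007) to manifolds and general costs, and showed that nearest neighbours computed after projection attain it.

Their argument takes enough projections to preserve every distance on the support of the data. A classifier needs much less. It can afford to confuse distant points, provided that such confusions are rarer than the errors it would make anyway. We therefore work below the embedding dimension, where the projected manifold may cross itself and have singular points. Our contributions are as follows.

- We give a lower bound for all classifiers based on $h$ projections, and an upper bound which matches it up to logarithms over a wide range of parameters (Section 4).
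- We determine the rate of the projected nearest neighbour classifier, up to constants, for every $h$ and all $\alpha,\beta$ covered by the minimax theorem of Reeve and Brown (Section 5).
- We deduce the exact number of projections that this classifier needs. It depends on neither the reach nor the regularity of the marginal (Section 5).

For example, take $\gamma=50$, $\alpha=1/2$ and $\beta=11$. A generic projection is guaranteed to be an embedding only from $h=101$. Nearest neighbours attain the optimal rate from $h=56$. The optimal exponent can be attained from $h=53$, and by no method at $h=52$.

Sections 2 and 3 give the background. The proofs are in Appendices A to E.

## 2. Background I: Cost-sensitive classification on manifolds

### 2.1. The classification problem

Let $\mathbb P$ be a distribution on $\mathbb R^d\times\{1,\dots,L\}$, where $L\ge2$, with marginal $\mu$ and conditional $\eta(x)_l=\mathbb P[Y=l\mid X=x]$. Predicting $j$ when the label is $l$ costs $\phi_{jl}$, and we normalise the cost matrix $\Phi$ to have entries in $[0,1]$. It is *reasonable* if $\delta_\Phi:=\min_{j\ne l}(\phi_{jl}-\phi_{ll})>0$. Put
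$$g_{ji}(x)=\sum_l(\phi_{jl}-\phi_{il})\,\eta(x)_l,\qquad D_j(x)=\max_i g_{ji}(x).$$
The excess risk of a classifier $f$ is $\int D_{f(x)}(x)\,d\mu(x)$. The *margin* $M(x)$ is the smallest positive value among the $D_j(x)$, or $\infty$ if there is none. We also set $\Lambda=\max\{1,\max_{i,j}\sum_l|\phi_{jl}-\phi_{il}|\}$, so $\Lambda=2$ for the zero-one loss.

### 2.2. The class of distributions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B_r(x)$ for an open ball. The following class is that of Reeve and Brown, with the manifold left unspecified.

**Definition 2.1 (Measure class)** *Fix $\gamma$, $\tau$ and positive constants $\Gamma=(c_0,r_0,\nu_{\min},\nu_{\max},\alpha,C_\alpha,\beta,C_\beta,\zeta_{\max})$ with $\alpha<1$ and $\alpha\beta<\gamma$. A distribution belongs to $\mathcal P$ if there is a compact smooth $\gamma$-dimensional submanifold $\mathcal M\subset\mathbb R^d$, without boundary and with reach at least $\tau$, such that:*

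- *$\mu$ has a density with respect to the volume $V_{\mathcal M}$, with values in $[\nu_{\min},\nu_{\max}]$ on $\operatorname{supp}\mu$;*
- *$V_{\mathcal M}(B_r(x)\cap\operatorname{supp}\mu)\ge c_0V_{\mathcal M}(B_r(x))$ for $x\in\operatorname{supp}\mu$ and $r<r_0$;*
- *$\|\eta(x)-\eta(y)\|_\infty\le C_\alpha|x-y|^\alpha$ on $\operatorname{supp}\mu$;*
- *$\mu\{M\le\zeta\}\le C_\beta\zeta^\beta$ for $0<\zeta<\zeta_{\max}$.*

### 2.3. Learning from projected data

Let $G$ be an $h\times d$ matrix of independent standard Gaussians, independent of the sample $(X_t,Y_t)_{t\le n}$, and put $Z_t=GX_t$. A *compressive procedure* builds a map $\hat f:\mathbb R^h\to\{1,\dots,L\}$ from $G$ and $(Z_t,Y_t)_{t\le n}$, and predicts $\hat f(Gx)$ at $x$. Let $\mathcal E(\hat f,\mathbb P)$ be its excess risk, averaged over $G$ and the sample. We write
$$\mathcal E_n^*(h)=\inf_{\hat f}\sup_{\mathbb P\in\mathcal P}\mathcal E(\hat f,\mathbb P),\qquad m=h-\gamma,\qquad a=\alpha(1+\beta),\qquad \xi=\frac{a}{2\alpha+\gamma}.$$

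Given $\theta\ge1$, the projected nearest neighbour classifier $\hat f^\theta_{n,k}$ picks $k$ sample points without looking at the labels. Their distances to the query in $\mathbb R^h$ must be at most $\theta$ times the $k$-th smallest such distance. It predicts a label of least total cost on these points.

For lower bounds we call the parameters *non-degenerate* if $\Phi$ is reasonable, $d>\max\{h,\gamma\}$, and $c_0,r_0,\nu_{\min},1/\nu_{\max},\zeta_{\max}$ lie below a positive threshold determined by $\Phi,\gamma,\tau$.

**Theorem 1 (Reeve and Brown, 2017, Theorems 2 and 3)** *For non-degenerate parameters, the minimax excess risk from unprojected data is $\Theta(n^{-\xi})$. Suppose that a subgaussian projection has*
$$h\ge K\max\{\gamma\log_+(\gamma/(r_0\tau))+\log_+(1/(c_0\nu_{\min}))+\gamma,\ \log(1/\delta)\},$$
*where $K$ depends on its subgaussian norm. Then, with probability at least $1-\delta$ over the projection, the projected nearest neighbour classifier with $k\asymp n^{2\alpha/(2\alpha+\gamma)}$ has expected excess risk $O(n^{-\xi})$.*

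Their lower bound is proved by averaging over a finite family of distributions. It therefore applies to randomised procedures, and gives $\mathcal E^*_n(h)\ge cn^{-\xi}$.

## 3. Background II: Projections with self-intersections

### 3.1. Embeddings

Theorem 1 rests on low-distortion embeddings of manifolds (Dirksen, 2016). Guhaniyogi and Dunson (2016) used such embeddings for regression. Reeve and Kabán (2021) used Johnson–Lindenstrauss maps to obtain optimal rates for compressive ensembles, under different assumptions. Indyk and Naor (2007) showed that a number of projections proportional to the doubling dimension preserves approximate nearest neighbours.

Low-distortion embeddings obey dimension lower bounds involving reach and volume (Iwen et al., 2021). Even injectivity can fail with positive probability when $h\le2\gamma$, as the example in Appendix A shows.

### 3.2. Below the embedding dimension

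For $h>\gamma$, almost every projection is injective on a set of full measure (Barański et al., 2020). Its inverse is pointwise Lipschitz, with a constant depending on the point and the projection (Śpiewak, 2025). For delay-coordinate maps, Schroer et al. (1998) conjectured that self-intersections spoil local averaging at radius $r$ on a set of measure about $r^{h-\gamma}$. Barański et al. (2024) proved the upper bound, for box dimension, with an arbitrarily small loss in the exponent. This is the closest antecedent of Section 5, although it does not address finite-sample risk.

Two other lines of work inform Section 4. A manifold of positive reach can be estimated to within about $n^{-2/\gamma}$, far below the spacing of the sample (Genovese et al., 2012; Aamari and Levrard, 2018). Local linear structure has also been used to separate intersecting manifolds (Goldberg et al., 2009; Arias-Castro et al., 2011).

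### 3.3. Motivating questions

How many projections does the nearest neighbour method really need? What is its rate when it has fewer? Is the loss caused by the method, or by the projection itself?

## 4. Minimax rates for learning from projected data

**Theorem 2** *There are constants $c,C>0$, depending only on $\Phi,\gamma,\tau,\Gamma,h$, such that the following hold for all $n\ge2$.*

*(1) For non-degenerate parameters and every $h\ge1$, with $m_+=\max\{m,0\}$,*
$$\mathcal E^*_n(h)\ge c\left(n^{-\xi}+n^{-2m_+/\gamma}\right).$$

*(2) For every $d$ and every $h>\gamma$,*
$$\mathcal E^*_n(h)\le C(\log n)^C\left(n^{-\xi}+n^{-2m/\gamma}+n^{-(2m+1)/h}\right).$$
*The procedure attaining this bound does not use $\mathcal M$, $G$, $\alpha$ or $\beta$.*

**Corollary 3** *Take non-degenerate parameters, and suppose that either (i) $\gamma\xi^2\le2$ or (ii) $m\le\max\{1,\sqrt{\gamma/2}\}$. Then, up to logarithmic factors,*
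$$\mathcal E^*_n(h)\asymp n^{-\frac{\alpha(1+\beta)}{2\alpha+\gamma}}+n^{-\frac{2(h-\gamma)_+}{\gamma}}.$$
*Under (i), we have $\mathcal E_n^*(h)=n^{-\xi+o(1)}$ if and only if*
$$h\ \ge\ \gamma+\frac{\gamma\,\alpha(1+\beta)}{2(2\alpha+\gamma)}.$$
*Condition (i) holds if $\alpha(1+\beta)\le\sqrt{2\gamma}$. It also holds if $\alpha\beta\le1$, and then the threshold is $h=\gamma+1$.*

**Proof** For $m\le0$ use the trivial upper bound $1$. For $m\ge1$ we must show that the third term of Theorem 2(2) is dominated. We have $(2m+1)/h\ge2m/\gamma$ exactly when $2m^2\le\gamma$. This proves (ii) except when $m=\gamma=1$, where $(2m+1)/h>1>\xi$.

Under (i), if $2m<\gamma\xi$ then $2m^2\le\gamma$. If $2m\ge\gamma\xi$ then
$$2m+1-\xi h=(2-\xi)m+1-\gamma\xi\ge1-\gamma\xi^2/2\ge0.$$
The last assertions follow from $\gamma\xi<a$ and $\xi<1$. ∎

We outline the proof of Theorem 2. For the lower bound, two pieces of the manifold carry different labels and cross after projection. The sample locates each piece only to within $n^{-2/\gamma}$. The part of one piece lying that close to the other has mass $n^{-2m/\gamma}$, and no procedure can classify it reliably (Appendix A).

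For the upper bound, we show that the set of sample points lying near a given point of $\mathcal M$ has a short description in terms of $Z_1,\dots,Z_n$. The description follows each sheet of the projected manifold by affine interpolation, and records a correction whenever a point of another sheet is picked up. Where the projection is nearly singular, it stops refining early. This is affordable because strongly compressed sheets occupy little volume (Appendix C). We then aggregate all short descriptions by an online algorithm (Appendix D).

## 5. The nearest neighbour method on projected data

**Theorem 4** *Let $h>\gamma$ and put $\alpha_h=\min\{\alpha,(h-\gamma)/(1+\beta)\}$.*

*(1) There is a constant $C$, depending only on $\gamma,\tau,\Gamma,h,\theta$, such that for all $d$, $\Phi$, $\mathbb P\in\mathcal P$ and $1\le k\le n$,*
$$\mathcal E(\hat f^\theta_{n,k},\mathbb P)\le C\left\{\left(\frac{\log L}{k}\right)^{\frac{1+\beta}{2}}+\Lambda^{1+\beta}\left(\frac kn\right)^{\frac{\alpha_h(1+\beta)}{\gamma}}\right\}.$$

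*(2) For non-degenerate parameters,*
$$\min_{1\le k\le n}\ \sup_{\mathbb P\in\mathcal P}\mathcal E(\hat f^1_{n,k},\mathbb P)=\Theta\left(n^{-\frac{\alpha_h(1+\beta)}{2\alpha_h+\gamma}}\right).$$
*In particular, the rate $n^{-\xi}$ is attained if and only if $h\ge\gamma+\alpha(1+\beta)$.*

For $h\le\gamma$ the worst-case excess risk does not tend to zero, by Theorem 2. The threshold in Theorem 4 never exceeds $2\gamma+1$, and it is at most $\gamma+2$ when $\alpha\beta\le1$. No logarithm is lost at the threshold itself.

By Markov's inequality, part (1) holds conditionally on $G$, with probability at least $1-\delta$, if $C$ is replaced by $C/\delta$. Part (1) also replaces the factor $L$ in the risk bound of Reeve and Brown by a power of $\log L$. Logarithmic dependence on $L$ was already known for unprojected data under the zero-one loss (Puchkin and Spokoiny, 2018).

The proof uses a bias and variance argument in the style of Chaudhuri and Dasgupta (2014), with a tail bound on the true distance from a query to its projected neighbours. Covering and small-ball arguments for such bounds are familiar from Indyk and Naor (2007) and Barański et al. (2024). We apply them to the directions of chords, which removes the logarithm at the threshold. Details are in Appendices A and B.

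## 6. Discussion

Self-intersections are visible to nearest neighbours at the scale $(k/n)^{1/\gamma}$, and to the best procedure only at the scale $n^{-2/\gamma}$. Under condition (i) of Corollary 3, the best procedure therefore needs at most about half as many projections beyond $\gamma$.

Some questions remain. Our bounds on $\mathcal E^*_n(h)$ have different exponents when both $2m^2>\gamma$ and $(2m+1)/h<\xi$, and we do not know the minimax rate there. The procedure behind Theorem 2 loses logarithmic factors and is not computationally efficient. Finally, Theorem 1 covers all subgaussian projections, whereas we treat Gaussian ones. Some restriction is needed for bounds in expectation with fixed $h$, since a sparse projection can annihilate the support with positive probability.

## Appendix A. Lower bounds

We build one family of crossing configurations. Lemma A.1 uses it against arbitrary procedures, and Lemmas A.2 and A.3 use it against nearest neighbours. The parameters are non-degenerate throughout.

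Let $0\le m\le\gamma$, and write points of $\mathbb R^h$ as $(u,v,w)\in\mathbb R^{\gamma-m}\times\mathbb R^m\times\mathbb R^m$. We work in $\mathbb R^h\times\mathbb R\subseteq\mathbb R^d$. Let $Q=[-1,1]^\gamma$. For smooth $f_1,f_2:\mathbb R^\gamma\to\mathbb R^m$ supported in $Q$, put
$$S_1=\{(u,v,f_1(u,v),0):(u,v)\in Q\},\qquad S_2=\{(u,f_2(u,w),w,H):(u,w)\in Q\}.$$
Give $S_1$ mass $p\le1/2$ and $S_2$ mass $1-p$, uniformly in the parameter. Give every point of $S_i$ the label $i$. The value of $p$ will depend only on $\Phi$ and $\gamma$.

**Membership of $\mathcal P$.** Fix a compact smooth $\gamma$-dimensional manifold that coincides with $\{w=0\}\times\{0\}$ near $(0,0)$, and with $\{v=0\}\times\{1\}$ near $(0,1)$. Two small flattened spheres will do, joined by a tube if connectedness is wanted. Dilate it by $H$, chosen so that the reach is at least $2\tau$, the two coincidences hold in balls of radius $\sqrt\gamma+3$, and $C_\alpha H^\alpha\ge1$.

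Using fixed cut-offs supported in these balls, the two flat cubes are moved onto $S_1,S_2$ by a smooth map $F$ with $\|F'-I\|,\|F''\|\le\epsilon:=C\max_i\|f_i\|_{C^2}$. By Federer (1959, Theorem 4.18), a manifold has reach at least $\tau$ exactly when $\operatorname{dist}(y-x,T_x)\le|y-x|^2/(2\tau)$ for all its points $x,y$, where $T_x$ is the tangent space. Here
$$\operatorname{dist}(F(y)-F(x),F'(x)T_x)\le\left(\frac{1+\epsilon}{4\tau}+\frac\epsilon2\right)|y-x|^2,\qquad|F(y)-F(x)|\ge(1-\epsilon)|y-x|.$$
So the deformed manifold has reach at least $\tau$ when $\epsilon$ is small.

The support consists of two graphs of small slope over cubes, so its regularity constants depend only on $\gamma$ and $p$. The Hölder condition follows from $C_\alpha H^\alpha\ge1$. The margin is at least $\delta_\Phi>\zeta_{\max}$, and each error costs at least $\delta_\Phi$.

**The projection.** Let $G_0$ consist of the first $h$ columns of $G$. Almost surely $G(z,t)=G_0(z+tb/H)$ on $\mathbb R^h\times\mathbb R$, for a vector $b=(b_1,b_2,b_3)$. The density of $(G_0,b)$ is bounded below on
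$$\mathcal G=\{\|G_0-I\|\le1/2,\ b\in[-1/2,1/2]^h\}.$$
Up to the map $G_0$, the projection drops the last coordinate and translates $S_2$ by $b$.

**Lemma A.1** *If $0\le m\le\gamma$, then $\mathcal E_n^*(h)\ge cn^{-2m/\gamma}$.*

**Proof** Take $p=1/2$ and $s=1/(2\lceil n^{1/\gamma}\rceil)$, and divide $Q$ into cubes $J$ of side $s$. The *core* of $J$ is the concentric closed cube of side $3s/4$. Let $\chi_J$ be a rescaled copy of a fixed smooth bump, supported inside $J$ and equal to one on its core. Set
$$f_i=s^2\sum_J\omega_{i,J}\chi_J,$$
with the $\omega_{i,J}$ independent and uniform on $[-c_1,c_1]^m$. For a small enough constant $c_1\le1/8$, every realisation lies in $\mathcal P$.

Condition on $G$. Suppose that $\mathcal G$ holds, and that each coordinate of $b_2$ and $b_3$ is within $s/4$ of the midpoint of a grid interval. This event has probability at least $c$.

Let $U$ be the set of $u\in[-1/2,1/2]^{\gamma-m}$ such that every coordinate of $u$ and of $u-b_1$ lies in the middle three quarters of its grid interval. Its volume is at least $2^{-\gamma}$. Hence
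$$O=\{(u,v,w):u\in U,\ |v-b_2|_\infty\le c_1s^2,\ |w|_\infty\le c_1s^2\}$$
has volume at least $cs^{4m}$. For $z=(u,v,w)\in O$, the point $(u,v)$ lies in the core of a cube $J_1(z)$, and $(u-b_1,w-b_3)$ lies in the core of a cube $J_2(z)$.

Call $(i,J)$ *empty* if no sample point has label $i$ and parameter in $J$. Let $O'$ be the set of $z\in O$ for which $(1,J_1(z))$ and $(2,J_2(z))$ are both empty. Each $z\in O$ lies in $O'$ with probability at least $1-n(s/2)^\gamma\ge3/4$.

Condition further on the parameters and labels of the sample, and on $\omega_{i,J}$ for all non-empty pairs. This determines the classifier, while the other $\omega_{i,J}$ remain uniform. For a test point and each $i\in\{1,2\}$, the conditional law of $G_0^{-1}GX$ on the event $\{Y=i\}$ then has density at least $2^{-\gamma-1}(2c_1s^2)^{-m}$ on $O'$. Every prediction is wrong for at least one of the two labels. The averaged error probability is therefore at least $cs^{-2m}\,\mathbb E\operatorname{Vol}(O')\ge c's^{2m}$. ∎

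**Proof of Theorem 2(1)** Theorem 1 gives the term $n^{-\xi}$, which dominates when $m>\gamma$. Lemma A.1 covers $0\le m\le\gamma$. The case $m<0$ follows from $m=0$, since a procedure may discard rows of $G$. ∎

**Lemma A.2** *If $1\le m\le\gamma$, then $\sup_{\mathcal P}\mathcal E(\hat f^1_{n,k},\mathbb P)\ge c(k/n)^{m/\gamma}$ for all $k\le n$.*

**Proof** Take $f_1=f_2=0$ and work on $\mathcal G$. If fewer than $\delta_\Phi k/2$ neighbours come from $S_1$, then label 2 has smaller empirical cost than label 1.

Put $r=C_1(k/n)^{1/\gamma}$ and first suppose that $r\le1/2$. Consider queries in $S_1$ with $u\in[-1/2,1/2]^{\gamma-m}$ and $|v-b_2|\le r$. They have mass at least $cpr^m$. Points of $S_2$ whose parameter is within $r$ of $(u-b_1,-b_3)$ project to within $3r$ of the projected query. For $C_1=C_1(\gamma)$ large, they have mass at least $8k/n$.

So with probability at least $3/4$, all $k$ neighbours lie within $3r$ of the query, and hence within $6r$ before $G_0$ is applied. The expected number of sample points of $S_1$ in this region is at most $C(\gamma)pk$. For $p$ small, Markov's inequality shows that there are fewer than $\delta_\Phi k/2$ of them with probability at least $3/4$. The query is thus misclassified with probability at least $1/2$.

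If $r>1/2$, the expected total number of sample points in $S_1$ is $pn\le C(\gamma)pk$. The same conclusion then holds for every query in $S_1$. ∎

**Lemma A.3** *If $1\le m\le\gamma$, then $\sup_{\mathcal P}\mathcal E(\hat f^1_{n,k},\mathbb P)\ge ck^{-(1+\beta)/2}$ for all $k\le n$.*

**Proof** As in Reeve and Brown (2017, Lemma A.1), consider conditionals $(1-q,q,0,\dots,0)$. The function $q\mapsto\min_{j\ne1}g_{j1}$ is concave, at least $\delta_\Phi$ at $0$, and negative at $1$. It therefore has a unique zero $q_0$, is negative beyond $q_0$, and is at least $\delta_\Phi(q_0-q)$ before it.

Put $\delta=\delta_0/\sqrt k$ for a small constant $\delta_0<q_0$. Divide the flat cube $S_1$ into cubes of side $s=1/\lfloor(C_\alpha/\delta)^{1/\alpha}/4\rfloor$, and let $\mu$ be uniform on the union of their cores. Its regularity constants depend only on $\gamma$.

Each core has mass $O(\delta^{\gamma/\alpha})=o(\delta^\beta)$. We can therefore mark a set of cores with total mass between $\frac12C_\beta(\delta_\Phi\delta)^\beta$ and $C_\beta(\delta_\Phi\delta)^\beta$. Set $q=q_0-\delta$ on the marked cores and $q=q_0$ on the others. The Hölder condition holds because cores are at least $s/4$ apart. The margin condition holds once $\zeta_{\max}$ is below the margin at $q_0$.

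Given the features, the number of neighbours labelled 2 dominates a binomial variable with parameters $k$ and $q_0-\delta_0/\sqrt k$. By the central limit theorem, it exceeds $q_0k$ with probability bounded below uniformly in $k$. In that event label 1 is not predicted, which costs at least $\delta_\Phi\delta$ on the marked cores. ∎

## Appendix B. Bounding the risk of the nearest neighbour method

For the upper bounds we first dilate $\mathbb R^d$ by a factor depending on $\tau$ and $r_0$. This changes only the constants, and lets us assume that $\tau$ is large and $r_0>1$. After enlarging $C_\beta$, the margin condition holds for all $\zeta>0$. The next two lemmas are standard, and are justified in Appendix E.

**Lemma B.1** *For each $x\in\mathcal M$ there is a smooth map $\Psi_x$ from the open unit ball of $\mathbb R^\gamma$ into $\mathcal M$, whose image contains $\mathcal M\cap B_1(x)$. It satisfies $\Psi_x(0)=x$, the derivative $\Psi_x'(0)$ is an isometry, $\|\Psi_x''\|\le1$, and*
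$$|u-v|\le|\Psi_x(u)-\Psi_x(v)|\le2|u-v|.$$
*For $x\in\operatorname{supp}\mu$ we have $\mu(B_r(x))\le Cr^\gamma$ for all $r$, and $\mu(B_r(x))\ge c_*r^\gamma$ for $r\le1$.*

Call $S\subset\mathbb R^d$ *$b$-small* if it lies in $B_{C_0b}(0)$ and, for every $\epsilon\in(0,1]$, it is covered by $C_0\epsilon^{-3\gamma}$ balls of radius $\epsilon b$. Here $C_0=C_0(\gamma,\theta)$ is a large constant. Every set that we call $b$-small is a union of at most two $O(b)$-Lipschitz images of bounded subsets of $\mathbb R^{3\gamma}$. Write $W_S=\sup_{v\in S}|Gv|$, and let $\sigma(x)$ be the least singular value of $G\Psi_x'(0)$.

**Lemma B.2** *Let $S$ be $b$-small, let $v_0\ne0$, and let $t>0$. Then*

*(a) $\mathbb P[W_S>bt]\le Ce^{-ct^2}$;*

*(b) $\mathbb P[|Gv_0|\le2W_S]\le C(b/|v_0|)^h$;*

*(c) $\mathbb P[\sigma(x)\le t]\le Ct^{m+1}$.*

A *dyadic* number will mean an integer power of two.

**Lemma B.3** *Fix $x\in\operatorname{supp}\mu$ and a dyadic $r\le1$. Put $W=\theta\sup\{|G(y-x)|:y\in\mathcal M\cap B_r(x)\}$. There is a dyadic $T\in[r,1]$, determined by $G$, with*
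$$\mathbb P[T=t]\le C(r/t)^m(r/t+t),$$
*such that every $y\in\operatorname{supp}\mu$ with $|G(y-x)|\le W$ satisfies $\min\{1,|y-x|\}\le2T$.*

**Proof** Call $y\in\operatorname{supp}\mu$ a *candidate* if $|G(y-x)|\le W$. For dyadic $t\in[r,1]$, let $\mathcal A_t$ be the event that some candidate equals $\Psi_x(u)$ with $t/2\le|u|<t$. Let $\mathcal A_\infty$ be the event that some candidate has $|y-x|\ge1$.

Set $T=1$ on $\mathcal A_\infty$. Otherwise let $T$ be the largest $t$ for which $\mathcal A_t$ occurs, or $r$ if there is none. The distance bound follows from Lemma B.1.

To bound $\mathbb P[\mathcal A_t]$, consider, for $0<s<1$ and unit vectors $v$, the chord map
$$F(s,v)=\frac{\Psi_x(sv)-x}{s}=\int_0^1\Psi_x'(\lambda sv)v\,d\lambda.$$
It is $O(1)$-Lipschitz and $|F|\ge1$. With $\epsilon=r/t$, cover $[t/2,t)\times\mathbb S^{\gamma-1}$ by $C(1+t/\epsilon)\epsilon^{1-\gamma}$ pieces of diameter at most $\epsilon$, and fix a point $p_0$ in each.

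If $\mathcal A_t$ is witnessed in a given piece, then $|GF(p)|\le2W/t$ for some $p$ in it. Hence $|GF(p_0)|\le2W_S$, where
$$S=\{F(p)-F(p_0):p\text{ in the piece}\}\cup\{2\theta(y-x)/t:y\in\mathcal M\cap B_r(x)\}$$
is $\epsilon$-small. Lemma B.2(b) gives $\mathbb P[\mathcal A_t]\le C(1+t/\epsilon)\epsilon^{1-\gamma+h}=C\epsilon^m(\epsilon+t)$.

Finally, cover $\operatorname{supp}\mu\setminus B_1(x)$ by $Cr^{-\gamma}$ balls $B_r(y_0)$ centred in that set. The same argument, with $v_0=y_0-x$ and an $r$-small set, gives $\mathbb P[\mathcal A_\infty]\le Cr^m$. ∎

**Proof of Theorem 4** Let $r$ be the least dyadic number with $c_*r^\gamma\ge2k/n$. Part (1) is trivial unless $r\le1$. Fix a query $x\in\operatorname{supp}\mu$. Except with probability $e^{-k/4}$, the ball $B_r(x)$ contains $k$ sample points. All the chosen neighbours then satisfy $|G(X_t-x)|\le W$, and so $|g_{ji}(X_t)-g_{ji}(x)|\le C\Lambda T^\alpha$ for all $i,j$.

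Let $V$ be the maximum over $i,j$ of the absolute value of the average of $\phi_{jY_t}-\phi_{iY_t}-g_{ji}(X_t)$ over the neighbours. Hoeffding's inequality gives $\mathbb P[V>v]\le2L^2e^{-kv^2/2}$.

The predicted label $j$ has least empirical cost, so $D_j(x)\le V+C\Lambda T^\alpha$. Also $D_j(x)$ is either zero or at least $M(x)$. With $\chi_x(v)=v\mathbf 1\{v\ge M(x)\}$, it follows that
$$D_j(x)\le\chi_x(2V)+\chi_x(2C\Lambda T^\alpha).$$
The function $\chi_x$ is non-decreasing, and $\int\chi_x(v)\,d\mu(x)\le C_\beta v^{1+\beta}$. Our bounds on the laws of $V$ and $T$ do not depend on $x$. Integrating gives
$$\mathcal E\le e^{-k/4}+C\left(\frac{\log L}{k}\right)^{\frac{1+\beta}2}+C\Lambda^{1+\beta}\sum_{\text{dyadic }t\in[r,1]}t^a(r/t)^m(r/t+t).$$
Now $t^a(r/t)^m\le r^{\min\{a,m\}}$ and $\sum_t(r/t+t)\le4$. Since $\min\{a,m\}=\alpha_h(1+\beta)$, this proves (1).

Taking $k\asymp n^{2\alpha_h/(2\alpha_h+\gamma)}$ gives the upper bound in (2). If $m\ge a$, the lower bound is Theorem 1. If $m<a$, then $m\le\gamma$ because $a<\gamma+1$, and the lower bound follows from Lemmas A.2 and A.3. ∎

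## Appendix C. Describing neighbourhoods from projected data

Let $m\ge1$. Put $\kappa=K\log n$, where $K$ is a large constant depending on $\gamma,h,\tau$ and the regularity of the marginal. Set
$$\iota=1/(n\kappa^6),\qquad\ell_j=(\kappa2^{-j})^{1/\gamma}.$$
We write $\lessapprox$ for inequality up to a factor $C(\log n)^C$.

**Definition C.1 (Selectors)** *A selector is a tuple $(A,j_0,j_1,E)$. Here $A$ is a $\gamma\times h$ matrix with entries in $\iota\mathbb Z\cap[-3n,3n]$, the integers $0\le j_0\le j_1$ satisfy $\ell_{j_1}\ge\iota$, and $E\subseteq\{1,\dots,n\}$. Its size is $1+|E|$.*

*It processes the times $t=1,\dots,n$ in order. No time $t\le2^{j_0}$ is proposed. For $t>2^{j_0}$, let $j=j(t)$ be the largest integer $j\le j_1$ with $2^j<t$. Then $t$ is proposed if there are selected times $t_0,\dots,t_\gamma\le2^j$ and reals $\lambda_0,\dots,\lambda_\gamma$ with*
$$\sum_p\lambda_p=1,\quad\sum_p|\lambda_p|\le\kappa,\quad\max_p|A(Z_{t_p}-Z_t)|\le2\ell_j,\quad\Big|Z_t-\sum_p\lambda_pZ_{t_p}\Big|\le\kappa^2\ell_j^2 .$$
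*The time $t$ is selected if it is proposed or lies in $E$, but not both.*

For a fixed selector, the decision at time $t$ depends only on $Z_1,\dots,Z_t$. Indexing predictors by their correction times is a device of Ben-David et al. (2009).

**Proposition C.1** *Fix $x_*\in\operatorname{supp}\mu$ and $\rho\in[n^{-1/\gamma},1]$. Put*
$$\sigma_*=(\rho^m/n)^{1/h}\in[n^{-1/\gamma},\rho],\qquad q(\rho)=\rho^{1-m}n^{-2m/\gamma}+\rho^{-m}\sigma_*^{2m+1}.$$
*There is a family of selectors, determined by $G,X_1,\dots,X_n$, with the following properties. Every $t$ with $X_t\in B_\rho(x_*)$ is selected by some member. No $t$ with $X_t\notin B_{2\rho}(x_*)$ is selected by any member. The expected sum of the sizes is $\lessapprox1+n\rho^\gamma q(\rho)$.*

The proof has four steps. Lemma C.1 gives a good event. Lemma C.2 covers the ball by patches adapted to the least singular value. Lemma C.3 verifies a selector for each patch, and Lemma C.4 controls its corrections.

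The *levels* are the numbers $\sigma=2^i\sigma_*\le\kappa$ with $i\ge0$. At level $\sigma$ put
$$w=\min\{\sigma,\rho\}/\kappa^3,\qquad R=\sigma/(10\kappa),\qquad T=n\min\{1,\sigma/\rho\}^m .$$
Let $j_0$ be the least integer with $\ell_{j_0}\le w/\kappa^2$, and let $j_1$ be the least integer $j\ge j_0$ with $2^j\ge T$. For $K$ large,
$$\ell_{j_0}\ge\frac{w}{2\kappa^2},\qquad\sum_{j\ge j_0}\ell_j\le\frac w4,\qquad\ell_{j_1}\ge\iota,\qquad16\kappa w\le\min\{R,\rho\}.\tag{1}$$
At the lowest level $T=\sigma_*^{-\gamma}\le2^{j_0}$, so there $j_1=j_0$.

The *centres* at level $\sigma$ form a fixed maximal $w$-separated subset of $\operatorname{supp}\mu\cap B_\rho(x_*)$. There are at most $C(\rho/w)^\gamma$ of them. When a centre $x$ is understood, we write $\psi=G\Psi_x$, and $u_t=\Psi_x^{-1}(X_t)$ whenever this is defined.

**Lemma C.1** *There is an event $\Omega$, of probability at least $1-1/n$, on which the following hold for every level and centre $x$.*

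*(a) $\|\psi'(u)\|\le\kappa$ and $\|\psi'(u)-\psi'(v)\|\le\kappa\max\{|u-v|,\iota\}$ for all $u,v$.*

*(b) Suppose that $j_0\le j\le j_1$, $2^j<t\le n$ and $X_t\in B_{1/2}(x)$. Then there are $t_0,\dots,t_\gamma\le2^j$ with $|X_{t_p}-X_t|<\ell_j$ and $u_t=\sum_p\lambda_pu_{t_p}$, where $\sum\lambda_p=1$ and $\sum|\lambda_p|\le\kappa$.*

**Proof** The set $\{\Psi_x'(u)e:|u|<1,|e|\le1\}$ is $1$-small. For each dyadic $b\in[\iota,4]$, cover the unit ball by $Cb^{-\gamma}$ balls of radius $b$. As $u,v$ range over one doubled ball and $|e|\le1$, the vectors $(\Psi_x'(u)-\Psi_x'(v))e$ form a $b$-small set. By Lemma B.2(a), the corresponding suprema are at most $\kappa$ and $\kappa b/2$ respectively, each except with probability $Ce^{-c\kappa^2}$. Together these bounds imply (a).

For (b), condition on $X_t$ and pull back the restriction of $\mu$ to $B_{\ell_j}(X_t)$ through $\Psi_x$. The resulting measure has mass at least $c_*\ell_j^\gamma$, bounded density, and support within $\ell_j$ of $u_t$. So, for a small constant $c$, at least half of its mass lies at distance at least $c\ell_j$ from any given proper affine subspace.

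Split the first $2^j$ sample points into $\gamma+1$ nearly equal blocks. From each block in turn, choose a point of $B_{\ell_j}(X_t)$ whose coordinate is at least $c\ell_j$ from the affine span of the earlier choices. Since $2^j\ell_j^\gamma=\kappa$, this fails with probability at most $Ce^{-c\kappa}$. The chosen simplex has volume at least $c\ell_j^\gamma$. By Cramer's rule, the barycentric coordinates of $u_t$ are bounded by a constant.

There are at most $(n\kappa)^C$ events in all, so a union bound completes the proof when $K$ is large. ∎

Part (a) and Taylor expansion at $\bar u$ give the following. Suppose that $\bar u=\sum\lambda_pv_p$, where $\sum\lambda_p=1$, $\sum|\lambda_p|\le\kappa$ and $\max_p|v_p-\bar u|\le\ell$ with $\ell\ge\iota$. If all these points lie in the unit ball, then
$$\Big|\psi(\bar u)-\sum_p\lambda_p\psi(v_p)\Big|\le\kappa^2\ell^2.\tag{2}$$

Call a centre $x$ at level $\sigma$ *active* if $\sigma(x)\le5\sigma$ and, unless $\sigma=\sigma_*$, also $\sigma(x)\ge\sigma/2$.

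**Lemma C.2** *On $\Omega$, the balls $B_w(x)$ around the active centres of all levels cover $\operatorname{supp}\mu\cap B_\rho(x_*)$.*

**Proof** Take $y$ in this set. At each level there is a centre $x$ with $y\in B_w(x)$, so $y=\Psi_x(u)$ with $|u|<w$. The map $\Psi_x'(u)$ has range $T_y$ and singular values in $[1,2]$. Hence the least singular value of $\psi'(u)$ lies in $[\sigma(y),2\sigma(y)]$. By Lemma C.1(a), it is at most $\kappa$ and differs from $\sigma(x)$ by at most $\kappa w\le\sigma/2$. So $x$ is active at the level with $\sigma\le\sigma(y)<2\sigma$, or at the lowest level if $\sigma(y)<\sigma_*$. ∎

On $\Omega$ we attach a selector $(A,j_0,j_1,E)$ to each active centre $x$. At the lowest level take $A=0$. At the other levels, obtain $A$ by rounding the entries of the pseudo-inverse of $\psi'(0)$ to $\iota\mathbb Z$. That pseudo-inverse has norm at most $2/\sigma\le2n$. For $|u|\le R$ we get $\|A\psi'(u)-I\|\le2\kappa R/\sigma+h\iota\kappa\le1/2$. Therefore, above the lowest level,
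$$\tfrac12|u-v|\le|A(\psi(u)-\psi(v))|\le\tfrac32|u-v|\qquad(|u|,|v|\le R).\tag{3}$$

We define $E$ recursively in $t$. It consists of:

- the *initial* times $t\le2^{j_0}$ with $X_t\in B_{2w}(x)$;
- the *early* times $2^{j_0}<t\le2^{j_1}$ that are proposed and have $|X_t-x|\ge R$;
- the *late* times $t>2^{j_1}$ that are proposed and have $|X_t-x|\ge\rho$.

**Lemma C.3** *On $\Omega$, this selector has the following properties.*

*(a) Every selected $t\le2^{j_1}$ has $|u_t|<3w$, and every selected $t$ has $X_t\in B_\rho(x)$.*

*(b) Every $t$ with $X_t\in B_w(x)$ is selected.*

*(c) If $t$ is proposed, then $|Z_t-\psi(\bar u)|\le\kappa^9\ell_{j(t)}^2$ for some $|\bar u|\le3\kappa w$.*

**Proof** (a) A selected initial time has $|u_t|<2w$. Early times exist only above the lowest level. A selected early time is proposed and has $|u_t|<R$. By induction and (3), it satisfies $|u_t-u_{t_0}|\le4\ell_{j(t)}$ for a selected $t_0\le2^{j(t)}$. Summing over $j$ gives $|u_t|<2w+4\sum_{j\ge j_0}\ell_j\le3w$. All these points are within $6w\le\rho$ of $x$. For late times the claim holds by the definition of $E$.

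(b) Put $w_j=w+\sum_{i\ge j}\ell_i$, which is at most $2w$ for $j\ge j_0$. Suppose that all $t\le2^j$ with $X_t\in B_{w_j}(x)$ are selected, as is true for $j=j_0$. Take $t$ with $j(t)=j$ and $X_t\in B_{w_{j+1}}(x)$. The points supplied by Lemma C.1(b) lie in $B_{w_j}(x)$, so their times are selected. By (2), together with (3) or $A=0$, they witness that $t$ is proposed. By (1) we have $t\notin E$, so $t$ is selected. Induction on $j\le j_1$ proves (b).

(c) By (a), the witnesses satisfy $|u_{t_p}|<3w$. Hence $\bar u=\sum\lambda_pu_{t_p}$ satisfies $|\bar u|\le3\kappa w$. Above the lowest level, (3) shows that the $u_{t_p}$ have diameter at most $8\ell_j$, where $j=j(t)$. At the lowest level $j=j_0$, and the diameter is at most $6w\le12\kappa^2\ell_j$. In both cases $|u_{t_p}-\bar u|\le12\kappa^3\ell_j$. By (2), $|Z_t-\psi(\bar u)|\le(\kappa^2+144\kappa^8)\ell_j^2\le\kappa^9\ell_j^2$. ∎

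The factor $\sigma$ in the next bound is what lets us stop refining early.

**Lemma C.4** *For each centre $x$ at level $\sigma$, each $t>2^{j_0}$ and each $s\ge\min\{R,\rho\}$,*
$$\mathbb P\big[\Omega,\ x\text{ active},\ t\text{ proposed},\ |X_t-x|\ge s\big]\lessapprox w^\gamma\,\sigma\,\ell_{j(t)}^{2m}\,s^{-m}.$$

**Proof** Write $\ell=\ell_{j(t)}$, and fix $y$ with $|y-x|\ge s$. Let $\mathcal F_y$ be the event that the bounds of Lemma C.1(a) hold, $x$ is active, and $|Gy-\psi(\bar u)|\le\kappa^9\ell^2$ for some $|\bar u|\le3\kappa w$. This event depends only on $G$.

On $\mathcal F_y$ choose a unit vector $e$ with $|\psi'(0)e|\le5\sigma$. On the ball $\mathcal B=\{|u|\le4\kappa w\}$ we have $|\psi'(u)e|\le5\sigma+4\kappa^2w\le6\sigma$. The cylinder
$$\{\bar u+\lambda e+v:\ |\lambda|\le\ell^2/\sigma,\ v\perp e,\ |v|\le\ell^2\}$$
lies in $\mathcal B$ and has volume $c\ell^{2\gamma}/\sigma$. Throughout it, $|Gy-\psi(u)|\le2\kappa^9\ell^2$.

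For fixed $u\in\mathcal B$, (1) gives $|y-\Psi_x(u)|\ge|y-x|/2$. The Gaussian vector $Gy-\psi(u)$ therefore has norm at most $2\kappa^9\ell^2$ with probability $\lessapprox\ell^{2h}|y-x|^{-h}$. Applying Markov's inequality to the volume of the set of such $u$ gives
$$\mathbb P[\mathcal F_y]\lessapprox w^\gamma\sigma\ell^{2m}|y-x|^{-h}.$$
By Lemma C.3(c), the event in the statement implies $\mathcal F_{X_t}$, and $X_t$ is independent of $G$. Finally, summing over dyadic shells and using $m\ge1$ gives $\int_{|y-x|\ge s}|y-x|^{-h}d\mu(y)\le Cs^{-m}$. ∎

**Proof of Proposition C.1** Outside $\Omega$, use one selector with $A=0$, $j_0=j_1=\lceil\log_2n\rceil$ and $E=\{t:X_t\in B_\rho(x_*)\}$. It contributes at most $2$ to the expected size. On $\Omega$, use the selectors of all active centres. Lemmas C.2 and C.3 give the two selection properties.

Fix a centre at level $\sigma$. By Lemma B.2(c) and independence, the selector itself and its initial times contribute at most $C\sigma^{m+1}(1+2^{j_0}w^\gamma)\lessapprox\sigma^{m+1}$.

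For $j_0\le j<j_1$ we have $w^{-\gamma}\le2^j<T$. Hence
$$2^j\ell_j^{2m}\lessapprox(2^j)^{1-2m/\gamma}\le w^{2m-\gamma}+T^{1-2m/\gamma}.$$
By Lemma C.4 with $s=R$, and since $w\le\sigma$, the early times contribute
$$\lessapprox w^\gamma\sigma^{1-m}\sum_{j_0\le j<j_1}2^j\ell_j^{2m}\lessapprox\sigma^{m+1}+w^\gamma\sigma^{1-m}T^{1-2m/\gamma}.$$

Late times exist only if $\sigma<\rho$, in which case $n\sigma\rho^{-m}=\sigma^{1-m}T$. By Lemma C.4 with $s=\rho$, they contribute
$$\lessapprox nw^\gamma\sigma\rho^{-m}\ell_{j_1}^{2m}\lessapprox w^\gamma\sigma^{1-m}T^{1-2m/\gamma}.$$

Summing over its centres, level $\sigma$ contributes
$$\lessapprox\rho^\gamma\left(\sigma^{m+1}\min\{\sigma,\rho\}^{-\gamma}+\sigma^{1-m}T^{1-2m/\gamma}\right).$$
For $\rho\le\sigma\le\kappa$ this is $\lessapprox1+\rho^{\gamma+1-m}n^{1-2m/\gamma}$. On $[\sigma_*,\rho]$ each term is a multiple of a power of $\sigma$, so it is largest at an endpoint. At $\sigma=\sigma_*$ both terms equal $\rho^\gamma\sigma_*^{m+1-\gamma}=n\rho^{\gamma-m}\sigma_*^{2m+1}$. There are $O(\log n)$ levels, and the proposition follows. ∎

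## Appendix D. Aggregating the selectors

We combine three known tools from online learning: specialist experts (Freund et al., 1997), the stationary distribution method for internal regret (Blum and Mansour, 2007), and second-order multiplicative updates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014).

An *expert* $e$ consists of a selector, labels $j\ne i$, and a dyadic rate $\lambda_e\in[1/(4n),1/4]$. It advises replacing $j$ by $i$ at the selected times. Let $I_{e,t}$ indicate that $t$ is selected.

Define a prior $\pi$ on this finite set by choosing $|E|$ uniformly, then $E$ uniformly given its cardinality, and all other components uniformly. Then $\log(1/\pi_e)\lessapprox1+|E|$.

Start with weights $v_{e,1}=\pi_e$. At time $t$, after seeing $Z_t$, let $Q_{ji}$ be the sum of $v_{e,t}\lambda_eI_{e,t}$ over the experts with labels $(j,i)$. Let $p_t$ be the stationary distribution of least Euclidean norm for the continuous-time Markov chain with jump rates $Q_{ji}$. After seeing $Y_t$, put
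$$r_{e,t}=I_{e,t}\,p_t(j)\,(\phi_{jY_t}-\phi_{iY_t}),\qquad v_{e,t+1}=v_{e,t}(1+\lambda_er_{e,t}).$$

**Lemma D.1** *Condition on $G,X_1,\dots,X_n$. Let $\Delta\in[1/n,1]$ be dyadic. Suppose that a selector and labels $j,i$ satisfy $g_{ji}(X_t)\ge\Delta/2$ at every selected time. Then the conditional expectation of $\sum_{t\text{ selected}}p_t(j)$ is $\lessapprox(1+|E|)/\Delta^2$.*

**Proof** Stationarity gives $\sum_{j,i}p_t(j)Q_{ji}(\phi_{jl}-\phi_{il})=0$ for every label $l$. So the weights, which are positive, always sum to one.

Let $e$ be the expert with the given selector and labels, and with rate $\lambda=\Delta/4$. Since $v_{e,n+1}\le1$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\sum_t(\lambda r_{e,t}-\lambda^2r_{e,t}^2)\le\log(1/\pi_e).$$
We have $r_{e,t}^2\le I_{e,t}p_t(j)$. Given also $Y_1,\dots,Y_{t-1}$, the mean of $r_{e,t}$ is $I_{e,t}p_t(j)g_{ji}(X_t)\ge I_{e,t}p_t(j)\Delta/2$. Each summand therefore has conditional mean at least $I_{e,t}p_t(j)\Delta^2/16$. ∎

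**Proof of Theorem 2(2)** Let $p_t^z$ be the distribution that the algorithm would produce at time $t$ if $Z_t$ were replaced by $z$. Let $\hat f(z)$ maximise $n^{-1}\sum_tp^z_t(j)$ over $j$. The maximum is at least $1/L$, and $X_t$ is independent of $G$ and the earlier data. Hence
$$\mathcal E(\hat f,\mathbb P)\le\frac Ln\sum_{j}\sum_{t}\mathbb E[p_t(j)D_j(X_t)].\tag{4}$$

Each $g_{ji}$ and each $D_j$ is $\alpha$-Hölder on $\operatorname{supp}\mu$ with constant $H=\max\{1,\Lambda C_\alpha\}$. For dyadic $\Delta\le1/2$, define $\rho$ by $H(2\rho)^\alpha=\Delta/2$, and put
$$U_{j,\Delta}=\{x\in\operatorname{supp}\mu:\Delta<D_j(x)\le2\Delta\}.$$
We split (4) according to the set $U_{j,\Delta}$ containing $X_t$. Let $r=n^{-1/(2\alpha+\gamma)}$. On the sets with $\rho<r$ we have $M\le D_j\le Cr^\alpha$. By the margin condition, they contribute at most $Cr^a=Cn^{-\xi}$ in total.

Now fix $j$ and $\Delta$ with $\rho\ge r$, so that $\Delta\ge1/n$. Take a maximal $\rho$-separated subset of $U_{j,\Delta}$. If $x_*$ is one of its points and $i$ is optimal at $x_*$, then
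$$\Delta/2\le g_{ji}\le D_j\le3\Delta\qquad\text{on }B_{2\rho}(x_*)\cap\operatorname{supp}\mu.$$
In particular $M\le3\Delta$ there. The balls $B_{\rho/2}(x_*)$ are disjoint, so the margin condition and Lemma B.1 show that there are at most $C\Delta^\beta\rho^{-\gamma}$ points $x_*$.

Apply Proposition C.1 at each $x_*$, and Lemma D.1 to each resulting selector. The contribution of $U_{j,\Delta}$ to (4) is
$$\lessapprox\frac{\Delta}{n}\cdot\Delta^\beta\rho^{-\gamma}\cdot\frac{1+n\rho^\gamma q(\rho)}{\Delta^2}\lessapprox\rho^{a-2\alpha}\left(\frac1{n\rho^\gamma}+q(\rho)\right).$$
The right side is a sum of three multiples of powers of $\rho$. On $[r,1]$ it is therefore at most the sum of its values at the two endpoints.

At $\rho=r$ we have $1/(nr^\gamma)=r^{2\alpha}$. Also $q(r)\le2r^{m+1}\le2r^{2\alpha}$, because $n^{-1/\gamma}\le\sigma_*\le r$. The value is thus at most $3n^{-\xi}$.

At $\rho=1$ the value is $n^{-1}+n^{-2m/\gamma}+n^{-(2m+1)/h}$, and $n^{-1}\le n^{-\xi}$. Summing over $j$ and the $O(\log n)$ values of $\Delta$ completes the proof. ∎

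## Appendix E. Standard lemmas

**Proof of Lemma B.1** We use the local graph representation of a manifold of reach at least $\tau$ (Federer, 1959; Niyogi et al., 2008; see also Lieutier and Wintraecken, 2026). For absolute constants $c,C$, there is a smooth map from the ball of radius $c\tau$ in $T_x$ to $T_x^\perp$ whose graph, based at $x$, lies in $\mathcal M$ and contains $\mathcal M\cap B_{c\tau}(x)$. This map and its derivative vanish at the origin, and its second derivative is bounded by $C/\tau$.

For large $\tau$, the parametrisation of this graph over the unit ball has the stated properties. It shows that $V_{\mathcal M}(B_r(x))\asymp r^\gamma$ for $r\le1$. The bounds on $\mu$ then follow from Definition 2.1, the upper bound being trivial for $r>1$. ∎

**Proof of Lemma B.2** (a) Apply Dudley's entropy bound and Gaussian concentration to each row of $G$ (Vershynin, 2018). The entropy integral and the radius of $S$ are both $O(b)$.

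(b) We may assume that $|v_0|\ge4C_0b$. Let $g=Gv_0/|v_0|$, and let $S'$ be the orthogonal projection of $S$ onto $v_0^\perp$. Then $S'$ is $b$-small, $W_{S'}$ is independent of $g$, and $W_S\le W_{S'}+C_0b|g|$. The event therefore implies $|g|\le4W_{S'}/|v_0|$. Its probability is at most $C\,\mathbb E[W_{S'}^h]/|v_0|^h$, which is at most $C(b/|v_0|)^h$ by (a).

(c) The matrix $G\Psi'_x(0)$ is a standard Gaussian $h\times\gamma$ matrix. If $\sigma(x)\le t$, then one of its columns is within $\sqrt\gamma\,t$ of the span of the others. Each such distance is distributed as the norm of a standard Gaussian vector in $\mathbb R^{m+1}$. ∎

## References

- E. Aamari and C. Levrard (2018). Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. arXiv:1512.02857.
- E. Arias-Castro, G. Chen and G. Lerman (2011). Spectral clustering based on local linear approximations. *Electron. J. Stat.* 5.
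- J.-Y. Audibert and A. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- K. Barański, Y. Gutman and A. Śpiewak (2020). A probabilistic Takens theorem. arXiv:1811.05959.
- K. Barański, Y. Gutman and A. Śpiewak (2024). Prediction of dynamical systems from time-delayed measurements with self-intersections. arXiv:2212.13509.
- S. Ben-David, D. Pál and S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- A. Blum and Y. Mansour (2007). From external to internal regret. *JMLR* 8.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66.
- K. Chaudhuri and S. Dasgupta (2014). Rates of convergence for nearest neighbor classification. arXiv:1407.0067.
- S. Dirksen (2016). Dimensionality reduction with subgaussian matrices: a unified theory. *Found. Comput. Math.* 16.
- H. Federer (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
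- Y. Freund, R. Schapire, Y. Singer and M. Warmuth (1997). Using and combining predictors that specialize. *STOC*.
- P. Gaillard, G. Stoltz and T. van Erven (2014). A second-order bound with excess losses. *COLT*.
- C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. arXiv:1109.4540.
- A. Goldberg, X. Zhu, A. Singh, Z. Xu and R. Nowak (2009). Multi-manifold semi-supervised learning. *AISTATS*.
- R. Guhaniyogi and D. Dunson (2016). Compressed Gaussian process for manifold regression. *JMLR* 17.
- P. Indyk and A. Naor (2007). Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms* 3.
- M. Iwen, A. Tavakoli and B. Schmidt (2021). Lower bounds on the low-distortion embedding dimension of submanifolds of $\mathbb R^n$. arXiv:2105.13512.
- A. Lieutier and M. Wintraecken (2026). Manifolds of positive reach, differentiability, tangent variation, and attaining the reach. *SoCG*.
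- P. Niyogi, S. Smale and S. Weinberger (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39.
- N. Puchkin and V. Spokoiny (2018). An adaptive multiclass nearest neighbor classifier. arXiv:1804.02756.
- H. Reeve and G. Brown (2017). Minimax rates for cost-sensitive learning on manifolds with approximate nearest neighbours. *ALT*; arXiv:1803.00310.
- H. Reeve and A. Kabán (2021). Statistical optimality conditions for compressive ensembles. arXiv:2106.01092.
- C. Schroer, T. Sauer, E. Ott and J. Yorke (1998). Predicting chaos most of the time from embeddings with self-intersections. *Phys. Rev. Lett.* 80.
- A. Śpiewak (2025). On the regularity of time-delayed embeddings with self-intersections. arXiv:2505.06712.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
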